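# The Cost of Computing Stein Discrepancies on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Gorham and Mackey's sample quality measure concerns the classical Stein discrepancy, while their algorithm returns a linear programming relaxation, the graph Stein discrepancy. The two agree up to an unspecified dimension-dependent factor. We determine this factor and study whether it can be removed. For $n$ points in $\mathbb R^d$, the recommended $\ell_1$ norm, and a $t$-spanner, the worst-case ratio has exact order $t^2\min(d,\log n)$. Exact i.i.d. samples from well-conditioned log-concave targets already exhibit a ratio of order $\log n$ in high dimensions, and a ratio of order at least $\sqrt d$ as $n\to\infty$. Moreover, no graph with polynomially many auxiliary vertices achieves a constant ratio, even for a Gaussian target and even if the vertices are chosen after seeing the sample. Finally, for every norm on $\mathbb R^d$, the worst-case ratio is at least $d^{1/5}/40$.

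## 1 Introduction

When expectations under a target distribution $P$ are intractable, one can still assess a sample $Q$ by computing a Stein discrepancy. Gorham and Mackey [1] introduced two such measures. The *classical* discrepancy is a supremum over smooth vector fields, and it is nearly equivalent to the Wasserstein distance for many targets [2]. The *graph* discrepancy enforces smoothness only along the edges of a finite graph, and it is the quantity computed in practice. Guarantees pass from the first to the second through a constant $\kappa_d$ supplied by the Whitney–Glaeser extension theorem. However, that argument does not say how large $\kappa_d$ is, whether ordinary samples incur the loss, or whether a larger program could avoid it.

We address all three questions. After recalling the definitions in Section 2, we find the sharp constant for the $\ell_1$ norm in Section 3 and show that i.i.d. samples attain it. In Section 4 we prove that the loss survives three natural modifications of the program: adding vertices, constraining larger subsets of points, and changing the norm. Section 5 discusses related work. The proofs are in the appendix.

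**Notation** For a norm $\|\cdot\|$ on $\mathbb R^d$, we write $\|w\|^*$ for the dual norm of a vector and $\|M\|^*=\sup_{\|v\|=1}\|Mv\|^*$ for a matrix. Except in Sections 2 and 4.3 and the corresponding proofs, the norm is $\ell_1$, so both dual norms equal the largest absolute entry. We write $\nabla_j$ for $\partial/\partial x_j$, $[n]$ for $\{1,\dots,n\}$, $z_+$ for the entrywise positive part, and $\Delta_hF(x)=F(x+h)+F(x-h)-2F(x)$. Logarithms are natural unless a base is shown.

## 2 Classical and Graph Stein Discrepancies

Let $P$ have a positive, continuously differentiable density $p$ on $\mathbb R^d$ with integrable score $\nabla\log p$. Let $Q$ be a distribution on distinct points $x_1,\dots,x_n$. The Langevin Stein operator is
$$(\mathcal T_Pg)(x)=\langle g(x),\nabla\log p(x)\rangle+\langle\nabla,g(x)\rangle .$$
The *classical Stein set* $\mathcal G$ consists of the maps $g:\mathbb R^d\to\mathbb R^d$ satisfying, for all $x,y$,
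$$\|g(x)\|^*\le1,\qquad\|\nabla g(x)\|^*\le1,\qquad\|\nabla g(x)-\nabla g(y)\|^*\le\|x-y\| .$$
Every $g\in\mathcal G$ has $\mathbb E_P[\mathcal T_Pg]=0$ [1, Prop. 1].

Now let $G=(V,E)$ be a finite graph with $\operatorname{supp}(Q)\subseteq V\subset\mathbb R^d$. The *graph Stein set* $\mathcal G_G$ requires $\|g(x)\|^*,\|\nabla g(x)\|^*\le1$ for $x\in V$. For each edge $(x,y)$ and each $z\in\{x,y\}$, it also requires
$$\begin{gathered}\max\big(\|g(x)-g(y)\|^*,\ \|\nabla g(x)-\nabla g(y)\|^*\big)\le\|x-y\|,\\ \|g(x)-g(y)-\nabla g(z)(x-y)\|^*\le\tfrac12\|x-y\|^2 .\end{gathered}\tag{1}$$
Only the values and gradients on $V$ matter, and these are the variables of the program. The two discrepancies are
$$\mathcal S(Q)=\sup_{g\in\mathcal G}\mathbb E_Q[\mathcal T_Pg],\qquad\mathcal S_G(Q)=\sup_{g\in\mathcal G_G}\mathbb E_Q[\mathcal T_Pg].$$

Let $G_1$ be the complete graph on $\operatorname{supp}(Q)$. Let $G_t$ be a $t$-spanner on $\operatorname{supp}(Q)$, meaning that any $x,y$ are joined by a path of length at most $t\|x-y\|$. Propositions 5 and 6 of [1] state that
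$$\mathcal S(Q)\le\mathcal S_{G_1}(Q)\le\kappa_d\,\mathcal S(Q),\qquad\mathcal S_{G_1}(Q)\le\mathcal S_{G_t}(Q)\le2t^2\,\mathcal S_{G_1}(Q),\tag{2}$$
where $\kappa_d$ depends only on the dimension and the norm.

One inequality explains why the two discrepancies can differ. If $\nabla F$ is $M$-Lipschitz and $U_1,\dots,U_m$ are independent with mean zero, then $m$ applications of Taylor's theorem give
$$\Big\|\mathbb EF\Big(x+\sum_lU_l\Big)-F(x)\Big\|^*\le\frac M2\sum_l\mathbb E\|U_l\|^2 .\tag{3}$$
In $\ell_1$, taking $m$ randomly signed steps of length $1/m$ along different axes covers distance $1$, yet it changes the mean of $F$ by at most $M/(2m)$. A graph that omits the intermediate points need not enforce this.

## 3 Comparing the Discrepancies

### 3.1 Worst-case Samples

Our first result identifies the joint dependence on dimension, sample size, and dilation.

**Theorem 1 (Sharp Equivalence of Classical and Graph Stein Discrepancies).** *For every target $P$ and every $Q$ with at most $n\ge2$ points,*
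$$\mathcal S_{G_1}(Q)\le12\min(d,15\log n)\,\mathcal S(Q),\qquad\mathcal S_{G_t}(Q)\le24\,t^2\min(d,15\log n)\,\mathcal S(Q).$$
*Conversely, for $d\ge1$, $n\ge4$, and $t\ge1$, the supremum of $\mathcal S_{G_t}(Q)/\mathcal S(Q)$ over such $P$, $Q$, and all $t$-spanners is at least*
$$\tfrac1{25}\,t^2\min\big(d,\lfloor\log_2(n-2)\rfloor\big).$$

Thus the best $\kappa_d$ has order $d$, and the power of $t$ in (2) cannot be lowered. On the positive side, the 2-spanner program of [1] is an $O(\log n)$ approximation in every dimension.

### 3.2 Independent Samples

The extremal examples in Theorem 1 use specially built targets. We next show that the complete graph incurs a loss of the same order on exact samples from standard ones. Suppose that $\log p\in C^2$ and
$$s^{-2}I\preceq-\nabla^2\log p\preceq\beta s^{-2}I,\tag{4}$$
so that $s$ is the scale of $P$ and $\beta$ bounds its condition number. Let $Q_n$ be the empirical measure of $n$ independent draws from $P$, and define
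$$\Psi(u)=d\left(\frac{\min(1,u)^2}{s}+\min(1,u)\right),\qquad r=ds\,n^{-1/d}.$$

**Theorem 2 (Stein Discrepancies of Independent Samples).** *Assume (4), $d\ge8$, $n\ge2$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathcal S_{G_1}(Q_n)\ge c\,\Psi(r)\qquad\text{and}\qquad\mathcal S(Q_n)\le C\left(\Psi\Big(\frac r{\sqrt{\min(d,\log n)}}\Big)+\frac{\Psi(1)}{\sqrt n}\right),$$
*where $c,C>0$ depend only on $\beta$ and $\delta$.*

The graph discrepancy responds to the $\ell_1$ spacing $r$ of the sample. The classical discrepancy is bounded as though the spacing were smaller by a factor $\sqrt{\min(d,\log n)}$.

**Corollary 3 (Typical Gaps).** *On the event of Theorem 2, with constants depending only on $\beta$ and $\delta$:*

1. *If $n\le e^d$ and $n^{-1/5}\le ds\le1$, then $\mathcal S_{G_1}(Q_n)\asymp d^3s$ and $\mathcal S(Q_n)\asymp d^3s/\log n$.*
2. *For any $s$, if $n$ is sufficiently large in terms of $d$ and $s$, then $\mathcal S_{G_1}(Q_n)\ge c\sqrt d\;\mathcal S(Q_n)$.*

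For example, take $P=\mathcal N(0,d^{-2}I)$. The graph discrepancy of an exact sample stays at order $d^2$ for all $n\le e^d$, while the classical discrepancy decays like $d^2/\log n$. At $n=\lfloor e^d\rfloor$ the ratio reaches the worst possible order $d$. The second statement applies to every fixed target satisfying (4), including $\mathcal N(0,I)$.

## 4 Modifying the Stein Program

### 4.1 Auxiliary Vertices

The definition of a graph Stein set permits vertices outside the sample. Each new vertex and edge can only tighten the relaxation, so one might hope to close the gap with a program of polynomial size. Our main result rules this out.

**Theorem 4 (Size Lower Bound for Graph Stein Programs).** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. Let $P=\mathcal N(0,d^{-2}I)$ and $2\le n\le d^{k-1/2}$. There are $c,C,d_0>0$, depending only on $k$ and $\delta$, such that for $d\ge d_0$ the following hold with probability at least $1-\delta$.*

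1. *The classical discrepancy satisfies $c\,d^2/\log n\le\mathcal S(Q_n)\le C\,d^2/\log n$.*
2. *Simultaneously for all graphs $G$ with at most $d^{k-1/2}$ vertices,*
$$\mathcal S_G(Q_n)\ge\frac{c\,d^2}{(\log d)^{1-1/k}\log\log d}.$$
3. *Some graph $G$ with at most $d^{C\log n}$ vertices has $\mathcal S_G(Q_n)\le C\,d^2/\log n$.*

In particular, when $n=d$ and $k\ge2$, every graph with at most $n^{k-1/2}$ vertices satisfies
$$\frac{\mathcal S_G(Q_n)}{\mathcal S(Q_n)}\ge c\,\frac{(\log n)^{1/k}}{\log\log n}.$$
The graph may depend arbitrarily on the sample and the target. For these samples, a constant ratio therefore needs superpolynomially many vertices, and $n^{O(\log n)}$ vertices suffice.

The proof assigns to each sample point a polynomial of degree $k$ that detects it. We delete every monomial whose variables are all large coordinates of a single vertex. Few monomials are lost, and afterwards each vertex activates only polylogarithmically many detectors. An edge involves only two vertices, so these detectors can be combined into a feasible solution at small cost.

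### 4.2 Constraints on Larger Subsets

One could also strengthen the pairwise constraints. For $b\ge2$, let $\mathcal S_{V,b}(Q)$ be the supremum of $\mathbb E_Q[\mathcal T_Pg]$ over all $g$ whose values and gradients, on each subset of at most $b$ points of $V$, agree with those of some member of $\mathcal G$. No valid relaxation whose constraints each involve the values and gradients at only $b$ vertices is tighter.

**Proposition 5 (Local Constraints Gain at Most a Logarithm).** *If $G$ is the complete graph on $V$, then $\mathcal S_{V,b}(Q)\ge\mathcal S_G(Q)/(180\log b)$.*

With $V=\operatorname{supp}(Q_n)$ in the setting of Corollary 3.1, a constant ratio thus requires $b\ge n^{c}$. With $n=d$ in Theorem 4, the ratio still diverges when $|V|$ is polynomial and $b$ is polylogarithmic in $n$.

### 4.3 Other Norms

The $\ell_1$ norm was chosen in [1] for computational reasons. The Euclidean norm might seem a safer choice, since scalar functions with Lipschitz gradient extend without dimensional loss in that norm [3, 4]. Stein functions are vector-valued, however, and no norm avoids a polynomial loss.

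**Theorem 6 (Polynomial Loss for Every Norm).** *For every norm on $\mathbb R^d$, any constant $\kappa_d$ for which (2) holds for all $P$ and $Q$ satisfies $\kappa_d\ge d^{1/5}/40$. For the Euclidean norm, $\kappa_d\ge d^{1/4}/60$.*

## 5 Discussion of Related Work

The equivalence (2) was established in [1] and carried over to diffusion Stein operators in [2]; see [5] for a recent account of Stein discrepancies. We are not aware of an earlier lower bound on the ratio of the two discrepancies, or on the size of an accurate graph Stein program.

The closest results come from extension theory. Chang [6] proved a Whitney theorem with constants polynomial in $d$. Wells [3], Le Gruyer [4], and Azagra and Mudarra [7] obtained dimension-free scalar extensions in Hilbert space. The $O(d)$ half of the upper bound in Theorem 1 can be deduced from such results by comparing norms. Our proof uses the envelope construction of [7], a form of Ilmanen's insertion lemma [8], together with a seminorm adapted to the data. The resulting $\log n$ bound parallels Lipschitz extension theorems for finite sets [9]. The link between smooth bump functions and Rademacher type, which underlies (3) and Appendix F, is classical [10]. Johanis [11] showed that vector-valued extension can fail in infinite dimensions. Theorem 6 gives a polynomial rate, valid for every finite-dimensional norm, for the Stein objective.

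Theorem 2 combines a multiscale decomposition in the tradition of Dudley [12] with a variance bound for Gaussian-smoothed empirical measures, as in [13]. The graph in Theorem 4.3 implements Maurey's empirical method [14].

Our results have limits. Theorem 4 concerns graph programs and does not exclude other algorithms. We do not know whether its exponent $1/k$, the factor $\sqrt d$ in Corollary 3, or the exponents in Theorem 6 are optimal. The targets used for the lower bounds in Theorems 1 and 6 need not be log-concave.

## A Proof of Theorem 1: Sharp Equivalence of Classical and Graph Stein Discrepancies

Under the $\ell_1$ norm, all constraints act separately on the components $g_j$. In particular $\mathcal G=\mathcal F^d$, where $\mathcal F$ is the set of scalar $f$ with $|f|\le1$, $\|\nabla f\|_\infty\le1$, and $\|\nabla f(x)-\nabla f(y)\|_\infty\le\|x-y\|_1$.

### A.1 Extending Feasible Solutions

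For $\alpha\ge2$ and a set $W\subset[-1,1]^d$ with at most $e^\alpha$ elements, define the seminorm
$$N_W(x)=\Big(\sum_{w\in W}|\langle w,x\rangle|^\alpha\Big)^{1/\alpha}.$$
The inequality $\|a+b\|_\alpha^2+\|a-b\|_\alpha^2\le2\|a\|_\alpha^2+2(\alpha-1)\|b\|_\alpha^2$ of [15] gives the last of the following bounds, and the others are immediate:
$$\max_{w\in W}|\langle w,x\rangle|\le N_W(x)\le e\|x\|_1,\qquad\Delta_hN_W^2\le2e^2(\alpha-1)\|h\|_1^2.\tag{5}$$
We also use Landau's inequality $\|\psi'\|_\infty^2\le2\|\psi\|_\infty\|\psi''\|_\infty$ for functions on $\mathbb R$.

**Lemma 7 (Extension from $n$ Points).** *Let $n\ge2$ and $K=\min(d,15\log n)$. If a scalar $f$ satisfies the complete graph constraints on at most $n$ points $x_i$, then some $F\in12K\mathcal F$ has the same values and gradients at these points.*

**Proof** Let $W$ consist of the vectors $\nabla f(x_i)$ and, for $i<l$, the vectors
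$$\operatorname{sign}(x_i-x_l)\qquad\text{and}\qquad\frac{\nabla f(x_i)-\nabla f(x_l)}{\|x_i-x_l\|_1}.$$
Then $W\subset[-1,1]^d$ and $|W|\le n^2$. If $K=d$, put $N(x)=\sqrt d\,\|x\|_2$. Otherwise put $N=N_W$ with $\alpha=\max(2,2\log n)$, noting that $e^2(\alpha-1)\le15\log n$. In both cases $N$ is a seminorm with
$$|\langle w,x\rangle|\le N(x)\ \text{ for }w\in W,\qquad\Delta_hN^2\le2K\|h\|_1^2.$$

Let $T_i(x)=f(x_i)+\langle\nabla f(x_i),x-x_i\rangle$ and $N_i(x)=N(x-x_i)$. Writing $\ell=\|x_i-x_l\|_1$, we have $\ell\le N(x_i-x_l)\le N_i+N_l$. Hence
$$\begin{aligned}T_i(x)-T_l(x)&=f(x_i)-T_l(x_i)+\langle\nabla f(x_i)-\nabla f(x_l),x-x_i\rangle\\&\le\tfrac12\ell^2+\ell N_i\le3N_i^2+3N_l^2 .\end{aligned}$$
Also $|T_i|\le1+N_i\le2+3N_i^2$. It follows that
$$u:=\max\big(-2,\max_i(T_i-3N_i^2)\big)\ \le\ v:=\min\big(2,\min_i(T_i+3N_i^2)\big).$$

Call a function $\phi$ *admissible* if $\phi\le v$ and $\Delta_h\phi\ge-6K\|h\|_1^2$ for all $h$. A lower bound on second differences is preserved by pointwise suprema, and an upper bound by pointwise infima. So $u$ is admissible, $\Delta_hv\le6K\|h\|_1^2$, and the supremum $F$ of all admissible functions is admissible.

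For fixed $h$, the function $\frac12(F(\cdot+h)+F(\cdot-h))-3K\|h\|_1^2$ is also admissible, by the bound on $\Delta_hv$. It is therefore at most $F$. We conclude that
$$u\le F\le v,\qquad|F|\le2,\qquad|\Delta_hF|\le6K\|h\|_1^2 .$$

Summing second differences gives $|F(x+h)-F(x)|\le4/j+3Kj\|h\|_1^2$ for each integer $j\ge1$, so $F$ is uniformly continuous. The Hessian $H$ of any mollification of $F$ satisfies $|h^\top Hh|\le6K\|h\|_1^2$. Polarizing with $h=e_a\pm e_b$ bounds its entries by $12K$. Landau's inequality then bounds the first partial derivatives by $\sqrt{48K}\le12K$. By the Arzelà–Ascoli theorem, $F\in12K\mathcal F$. Finally, $|F-T_i|\le3N_i^2$ forces the required value and gradient at $x_i$. ∎

Applying Lemma 7 to each component of $g\in\mathcal G_{G_1}$ proves the first upper bound. The second follows from (2).

### A.2 Establishing the Lower Bound

The next lemma holds for any norm.

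**Lemma 8 (Prescribing the Scores).** *Let $Q$ be uniform on $x_1,\dots,x_n$, let $G$ be a graph on these points, and suppose that $\mathcal S_G(Q)\le\kappa\,\mathcal S(Q)$ for every target. Then every functional $\Lambda(g)=\sum_i\langle g(x_i),w_i\rangle$ satisfies $\sup_{\mathcal G_G}\Lambda\le\kappa\sup_{\mathcal G}\Lambda$.*

**Proof** Choose a smooth, compactly supported $\psi$ with $\nabla\psi(x_i)=w_i$, and let $p\propto\exp(-\|x\|_2^2/2+\lambda\psi)$. Then $(n/\lambda)\,\mathbb E_Q[\mathcal T_Pg]=\Lambda(g)+O(1/\lambda)$, uniformly over $g\in\mathcal G_G\supseteq\mathcal G$. Let $\lambda\to\infty$. ∎

Put $m=\min(d,\lfloor\log_2(n-2)\rfloor)$ and $Y=\{\pm\rho/m\}^m\times\{0\}^{d-m}$. Define
$$\Lambda(g)=g_1(0)-2^{-m}\sum_{y\in Y}g_1(y).$$
By (3), $\sup_{\mathcal G}\Lambda\le\rho^2/(2m)$.

If $t<5$, take $\rho=1$ and the complete graph on $\{0\}\cup Y$. If $t\ge5$, take $\rho=2/(t-1)$, the vertices $\{0,e_1\}\cup Y$, and all edges except those from $0$ to $Y$. The latter graph is a $t$-spanner, since the path from $0$ through $e_1$ to $y$ has length at most $2+\rho=t\rho$.

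In both cases, setting $g_1(0)=1/2$ and all other values and gradients to zero is feasible. By Lemma 8, the worst-case ratio is at least $m/\rho^2\ge mt^2/25$. ∎

## B Proof of Theorem 2: Stein Discrepancies of Independent Samples

### B.1 Lower Bounding the Graph Discrepancy

Expanding $\log p$ about its mode and using (4) gives $p\le(\beta/(2\pi s^2))^{d/2}$. The score map is injective with Jacobian determinant at least $s^{-2d}$ in absolute value. Hence $\nabla\log p(x_i)$ has density at most $(\beta s^2/(2\pi))^{d/2}$.

Put $\eta=\delta/(24\sqrt\beta)$. Call $x_i$ *good* if
$$\min_{l\ne i}\|x_i-x_l\|_1\ge\eta r\qquad\text{and}\qquad\|\nabla\log p(x_i)\|_1\ge\eta d/s .$$
An $\ell_1$ ball of radius $R$ has volume at most $(2eR/d)^d$. So each condition fails with probability at most $(3\eta\sqrt\beta)^d\le\delta/8$, using a union bound over $l$ for the first. By Markov's inequality, at least half of the points are good with probability at least $1-\delta/2$.

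Let $a=\min(1,\eta r)$. At good points set
$$g(x_i)=\tfrac{a^2}8\operatorname{sign}(\nabla\log p(x_i)),\qquad\nabla g(x_i)=\tfrac a4I,$$
and at all other points set both to zero. A pair containing a good point is at distance $\ell\ge a$. Its values differ by at most $a^2/4$, its gradients differ by at most $a/4$, and its Taylor remainders are at most $a^2/4+a\ell/4\le\ell^2/2$. Thus $g$ is feasible, and
$$\mathcal S_{G_1}(Q_n)\ge\frac12\Big(\frac{a^2\eta d}{8s}+\frac{ad}4\Big)\ge c\,\Psi(r).$$

### B.2 Upper Bounding the Classical Discrepancy

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, and write $h_\sigma=h*\varphi_\sigma$.

**Lemma 9 (Smoothed Empirical Error).** *Under (4), for every $w\in L^4(P)$,*
$$\mathbb E\sup_{|h|\le1}\big|(Q_n-P)(w\,h_\sigma)\big|\le\|w\|_{L^4(P)}\,n^{-1/2}(1+4s^2/\sigma^2)^{d/4}.$$

**Proof** We may assume that $X\sim P$ has mean zero. Strong log-concavity gives $\mathbb Ee^{\langle\theta,X\rangle}\le e^{s^2\|\theta\|_2^2/2}$ [16, Ch. 5]. Averaging over a Gaussian $\theta$ yields $\mathbb Ee^{\lambda\|X\|_2^2}\le(1-2\lambda s^2)^{-d/2}$ for $0\le2\lambda s^2<1$.

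Put $\tau^2=\sigma^2+4s^2$ and $v=2\tau^2-\sigma^2$. By Fubini's theorem, the variance bound for a sample mean, and Cauchy–Schwarz, the left side is at most
$$\frac1{\sqrt n}\int\sqrt{\mathbb E[w(X)^2\varphi_\sigma(y-X)^2]}\,dy\le\frac1{\sqrt n}\left(\mathbb E\Big[w(X)^2\int\frac{\varphi_\sigma(y-X)^2}{\varphi_\tau(y)}\,dy\Big]\right)^{1/2}.$$
The inner integral equals $(\tau/\sigma)^d(\tau^2/v)^{d/2}e^{\|X\|_2^2/v}$. Cauchy–Schwarz and the moment bound with $\lambda=2/v$ give
$$\mathbb E\big[w(X)^2e^{\|X\|_2^2/v}\big]\le\|w\|_{L^4(P)}^2(v/\tau^2)^{d/4}.$$
Since $\tau^2\le v$, the claim follows. ∎

Fix a coordinate $j$, and write $w=\nabla_j\log p$, $\mathcal T_jf=wf+\nabla_jf$, and $\psi=\Psi/d$. Integration by parts gives $\mathbb E_Pw^2\le\beta/s^2$ and $\mathbb E_Pw^4=-3\,\mathbb E_P[w^2\nabla_jw]\le3\beta^2/s^4$.

Let $f\in\mathcal F$ and $u=\sqrt d\,\sigma$. Applying (3) to the $d$ coordinates of the Gaussian noise gives $|f-f_\sigma|\le u^2/2$. Landau's inequality then gives $|\nabla_j(f-f_\sigma)|\le\sqrt2\,u$. Both quantities are also at most $2$, so
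$$|f-f_\sigma|\le2\min(1,u)^2,\qquad|\nabla_j(f-f_\sigma)|\le2\min(1,u).\tag{6}$$

Set $z=n^{-2/d}$, $\sigma_l^2=2^l\cdot4s^2z/(1-z)$, and $u_l=\sqrt d\,\sigma_l$. Let $L\ge0$ be the first index with $u_L\ge1$. Since $(f_{\sigma_l})_{\sigma_l}=f_{\sigma_{l+1}}$,
$$f=(f-f_{\sigma_0})+\sum_{l<L}(f-f_{\sigma_l})_{\sigma_l}+f_{\sigma_L}.$$
We apply $(Q_n-P)\mathcal T_j$ to each term. The first term is bounded directly by (6). For the others we use Lemma 9 with the weights $w$ and $1$, noting for the last term that $f$ itself obeys the bounds in (6) with $u=u_L$. As $\mathbb E_P[\mathcal T_jf]=0$, we obtain
$$\mathbb E\sup_{f\in\mathcal F}\mathbb E_{Q_n}[\mathcal T_jf]\le C\Big(\psi(u_0)+\sum_{l\le L}\psi(u_l)\,\theta_l\Big),\qquad\theta_l=\big(2^{-l}+(1-2^{-l})z\big)^{d/4}.$$

Because $d\ge8$, the map $x\mapsto x^{d/8}$ is convex. Thus $\sqrt{\theta_l}\le2^{-l}+z^{d/8}$, and so $\theta_l\le2\cdot4^{-l}+2n^{-1/2}$. Moreover $\psi(u_l)\le2^l\psi(u_0)$ and $\sum_{l\le L}\psi(u_l)\le5\psi(1)$. The last display is therefore at most $C(\psi(u_0)+\psi(1)/\sqrt n)$.

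Finally, $d(1-z)\ge(1-e^{-2})\min(d,\log n)$, so
$$u_0^2=\frac{4r^2}{d(1-z)}\le\frac{5r^2}{\min(d,\log n)}.$$
Summing over $j$ and applying Markov's inequality completes the proof. ∎

## C Proof of Corollary 3: Typical Gaps

In the first case, $ds/e\le r\le ds\le1$. Hence
$$\Psi(r)\ge\frac{d^3s}{e^2},\qquad\Psi\Big(\frac r{\sqrt{\log n}}\Big)\le\frac{2d^3s}{\log n},\qquad\frac{\Psi(1)}{\sqrt n}\le\frac{2d^3s}{n^{1/10}}.$$
Theorem 2 gives the lower bound on $\mathcal S_{G_1}$ and the upper bound on $\mathcal S$. Theorem 1 then gives the two reverse bounds.

In the second case, for large $n$ we have $\log n\ge d$, $r\le\min(1,s)$, and $\Psi(1)/\sqrt n\le r$. Then $\Psi(r)\ge dr$ and $\Psi(r/\sqrt d)\le2\sqrt d\,r$. ∎

## D Proof of Theorem 4: Size Lower Bound for Graph Stein Programs

The first claim is Corollary 3.1 with $s=1/d$ and failure probability $\delta/3$. For the others, write $x_i=\xi_i/d$ with $\xi_i$ standard Gaussian, so that $\nabla\log p(x_i)=-d\,\xi_i$. We take $d$ large throughout.

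### D.1 Lower Bounding Every Small Program

In this subsection, constants and $o(1)$ terms depend only on $k$. Put
$$w_i=\operatorname{sign}(\xi_i),\qquad\mu=\sqrt{2/\pi},\qquad\lambda=\log d,\qquad\rho=\lambda^{1/(2k)},\qquad D=\lceil\lambda^3\rceil .$$

**Two properties of the sample.** By sub-Gaussian tail bounds and a union bound, with probability $1-o(1)$,
$$\|x_i\|_\infty\le\lambda/d\quad\text{and}\quad\big|\langle w_l,x_i\rangle-\mu\,\mathbb I[l=i]\big|\le d^{-1/4}\quad\text{for all }i,l.\tag{7}$$
In particular, $\|x_i\|_1=\mu+o(1)$.

Let $C_0=\sqrt{2(k+4)}$. Fix $I\subseteq[n]$ and $J\subseteq[d]$, both of size $D$, and signs $\epsilon_i,\eta_a$. By Hoeffding's inequality, $\sum_{i\in I,a\in J}\epsilon_i\eta_aw_{ia}$ exceeds $C_0D^2/\lambda$ with probability at most $d^{-(k+4)D}$. There are at most $(4nd)^D\le d^{(k+3)D}$ choices, so with probability $1-o(1)$ none exceeds this level.

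The extreme points of $\{z:\|z\|_1\le\rho,\ \|z\|_\infty\le\rho/D\}$ have $D$ entries equal to $\pm\rho/D$ and all others zero. By convexity, every $z$ in this set therefore satisfies
$$\frac1D\sum_{i\in I}|\langle w_i,z\rangle|\le\frac{C_0\rho}\lambda\qquad\text{whenever }|I|=D.\tag{8}$$

The remaining argument is deterministic. Assume (7) and (8), and fix any $V\supseteq\operatorname{supp}(Q_n)$ with $|V|\le d^{k-1/2}$. It suffices to treat the complete graph on $V$.

**Polynomial detectors.** Let $B=\{y:\|y\|_1\le\rho\}$. For $y\in V\cap B$, let $R_y=\{a:|y_a|>\rho/D\}$, so that $|R_y|\le D$. Define
$$\mathcal A=[d]^k\setminus\bigcup_{y\in V\cap B}R_y^k,\qquad h_i(y)=\mu^{-k}\sum_{(a_1,\dots,a_k)\in\mathcal A}\ \prod_{l=1}^kw_{ia_l}\,y_{a_l}.$$
These polynomials have three properties.

(a) *For all $i,l$, we have $h_l(x_i)=\mathbb I[l=i]+o(1)$.* The sum over all of $[d]^k$ equals $\langle w_l,x_i\rangle^k$. By (7), the deleted tuples contribute at most $|V|D^k(\lambda/d)^k\le(D\lambda)^k/\sqrt d=o(1)$.

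(b) *On $B$, the first partial derivatives of $h_i$ are bounded by $C\rho^{k-1}$, and the second by $C\rho^{k-2}$.* This follows by termwise differentiation.

(c) *For each $y\in V\cap B$, fewer than $D$ indices $i$ have $h_i(y)\ge1/2$.* Every tuple in $\mathcal A$ has an entry outside $R_y$. Group the tuples by the first position $l$ holding such an entry and by the list $\mathbf b\in[d]^{k-1}$ of the other entries. This gives
$$|h_i(y)|\le\mu^{-k}\sum_{l=1}^k\sum_{\mathbf b}|y_{b_1}\cdots y_{b_{k-1}}|\;|\langle w_i,z_{l,\mathbf b}\rangle| .$$
Here $z_{l,\mathbf b}$ is the restriction of $y$ to a subset of $[d]\setminus R_y$, and it does not depend on $i$. By (8), the average of $|h_i(y)|$ over any $D$ indices is at most $\mu^{-k}kC_0\rho^k/\lambda=C\lambda^{-1/2}<1/2$.

**Combining the detectors.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/50]$ and equals $1$ on $[1/10,\infty)$. Let $\alpha>2$, and let $\omega(z)$ be either $\|z\|_\alpha^2$ or $\|z_+\|_\alpha^2$. Where $\omega>0$, differentiation and Hölder's inequality give
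$$|\langle\nabla\omega,v\rangle|\le2\sqrt\omega\,\|v\|_\alpha,\qquad0\le v^\top\nabla^2\omega\,v\le2(\alpha-1)\|v\|_\alpha^2 .$$
Hence $\phi\circ\omega$ is $C^2$ everywhere, with
$$|\langle\nabla(\phi\circ\omega),v\rangle|\le C\|v\|_\alpha,\qquad|v^\top\nabla^2(\phi\circ\omega)\,v|\le C\alpha\|v\|_\alpha^2.\tag{9}$$

Now take $\alpha=\log(2D)$, and for $I\subseteq[n]$ define
$$H_I(y)=\phi\Big(\big\|\big((h_i(y)-\tfrac12)_+\big)_{i\in I}\big\|_\alpha^2\Big).$$
By (a), $H_I$ equals $\mathbb I[i\in I]$ in a neighborhood of $x_i$. If $|I|\le2D$, then $\|v\|_\alpha\le e\|v\|_\infty$ on $\mathbb R^I$. In that case, (b) and (9) bound the first partial derivatives of $H_I$ on $B$ by $C\rho^{k-1}$ and the second by $C\alpha\rho^{2k-2}$.

**Cutting off distant vertices.** Let $W=\{\operatorname{sign}(y):y\in V\}$, form $N_W$ with the exponent $k\lambda$, and put $\chi=1-\phi(N_W^2/\rho^2)$. By (5), $\chi=1$ near each sample point, and $\chi=0$ near each $y\in V$ with $\|y\|_1\ge\rho/2$. By (5) and (9), the first partial derivatives of $\chi$ are bounded by $C/\rho$ and the second by $C\lambda/\rho^2=C\rho^{2k-2}$.

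**Checking feasibility.** Let $\Gamma=C_1\alpha\rho^{2k-2}$ with $C_1$ large enough. We claim that $f=\chi H_I/\Gamma$ satisfies the complete graph constraints on $V$ for *every* $I\subseteq[n]$.

First let $y,y'\in V\cap B$. Let $I'$ be the set of $i\in I$ with $h_i(y)\ge1/2$ or $h_i(y')\ge1/2$. By (c), $|I'|\le2D$. Near $y$ and near $y'$, the function $f$ coincides with $\chi H_{I'}/\Gamma$. That function and its first and second partial derivatives are bounded by $1/4$ on the convex set $B$. Taylor's theorem on the segment from $y$ to $y'$ gives (1). The vertex constraints also hold, with the bound $1/4$.

Next let $y'\in V\setminus B$, so that $f$ vanishes near $y'$, and let $y\in V$. Either $f$ vanishes near $y$ as well, or $\|y\|_1<\rho/2$. In the latter case $\ell=\|y-y'\|_1\ge\rho/2\ge1$. The bounds $|f(y)|,\|\nabla f(y)\|_\infty\le1/4$ then give (1), since $1/4+\ell/4\le\ell^2/2$. This proves the claim.

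**Evaluating the objective.** Let $I_j=\{i:\xi_{ij}<0\}$ and
$$g_j=\frac{\chi\,(H_{I_j}-H_{[n]\setminus I_j})}{2\Gamma}.$$
The feasible set is convex and symmetric, so $g$ is feasible. Since $g(x_i)=-w_i/(2\Gamma)$ and $\nabla g(x_i)=0$,
$$\mathcal S_G(Q_n)\ge\frac{d^2}{2\Gamma}\cdot\frac1n\sum_i\|x_i\|_1\ge\frac{d^2}{4\Gamma}.$$
As $\Gamma\le C(\log d)^{1-1/k}\log\log d$, the second claim follows.

### D.2 Constructing an Accurate Program

With probability $1-o(1)$, all sample points lie in $\Omega=\{x:\|x\|_1\le1,\ \|x\|_2^2\le2/d\}$. For $x\in\Omega$, let $\pi_x$ put mass $|x_a|$ on $\operatorname{sign}(x_a)e_a$ and the remaining mass on $0$. This distribution has mean $x$.

Put $m=\lceil\frac14\log n\rceil$. For independent $Y_1,\dots,Y_m\sim\pi_{x_i}$, consider the martingale
$$M_l=x_i+\frac1m\sum_{l'\le l}(Y_{l'}-x_i),\qquad0\le l\le m.$$
Let $G$ be the complete graph on all possible values of these $n$ martingales. It has at most $2n(2d+1)^m\le d^{C\log n}$ vertices. Each step has length at most $2/m$, so (1) gives $|\mathbb Eg_j(M_m)-g_j(x_i)|\le2/m$ for all $g\in\mathcal G_G$.

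The endpoint $M_m$ is a function of $(Y_1,\dots,Y_m)$ alone. Define the signed measures $\nu_{ij}=\xi_{ij}\,\mathbb I[x_i\in\Omega]\,\pi_{x_i}^{\otimes m}$. When all $x_i\in\Omega$, the vertex constraints give
$$\mathcal S_G(Q_n)\le d+d\sum_{j=1}^d\Big(\frac2{mn}\sum_i|\xi_{ij}|+\Big\|\frac1n\sum_i\nu_{ij}\Big\|_1\Big).\tag{10}$$

By the symmetry $\xi_{1j}\mapsto-\xi_{1j}$, the measure $\mathbb E\nu_{1j}$ vanishes on sequences that avoid $\pm e_j$. Hence $\|\mathbb E\nu_{1j}\|_1\le m\,\mathbb E|\xi_{1j}x_{1j}|=m/d$.

Let $\pi_*$ put mass $1/2$ on $0$ and $1/(4d)$ on each $\pm e_a$. Then $\sum\pi_x^2/\pi_*\le2+4d\|x\|_2^2\le10$ on $\Omega$. The variance bound for a sample mean and Cauchy–Schwarz yield
$$\mathbb E\Big\|\frac1n\sum_i\nu_{ij}-\mathbb E\nu_{1j}\Big\|_1\le\sqrt{10^m/n}\le4n^{-1/5}.$$
The right side of (10) therefore has expectation at most $d+d^2(2/m+m/d+4n^{-1/5})\le Cd^2/\log n$. Markov's inequality, with failure probability $\delta/3$, proves the third claim. ∎

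## E Proof of Proposition 5: Local Constraints Gain at Most a Logarithm

Let $g\in\mathcal G_G$. Apply Lemma 7 to each component of $g$ on any subset of at most $b$ vertices. On that subset, $g/(180\log b)$ agrees in value and gradient with a member of $\mathcal G$. So $g/(180\log b)$ is feasible for $\mathcal S_{V,b}$. ∎

## F Proof of Theorem 6: Polynomial Loss for Every Norm

Write $\kappa=\kappa_d\ge1$. We first derive an extension property from (2).

> **(E)** If $A\subseteq\mathbb R^d$ and $f:A\to\mathbb R^d$ is bounded with $\|f(x)-f(y)\|^*\le\frac12\|x-y\|^2$, then $f$ has a bounded extension $F$ whose gradient is bounded and $\kappa$-Lipschitz.

Replacing $f$ by $\varepsilon^2f(\cdot/\varepsilon)$, we may assume that $\|f\|^*\le1$. Then $f$, with zero gradients, is feasible for the complete graph on any finite $A_0\subseteq A$, because $\min(2,\ell^2/2)\le\ell$. The convex set $\kappa\mathcal G$ is compact under locally uniform convergence. By Lemma 8 and the separating hyperplane theorem, some member of $\kappa\mathcal G$ agrees with $f$ on $A_0$. Compactness then provides one that agrees with $f$ on all of $A$. This proves (E).

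### F.1 A Type Inequality

We claim that, for any vectors $v_j$ and independent uniform signs $\epsilon_j$,
$$\mathbb E\Big\|\sum_j\epsilon_jv_j\Big\|\le\Big(8\kappa\sum_j\|v_j\|^2\Big)^{1/2}.\tag{11}$$
Write $U=\sum_j\epsilon_jv_j$ and $\Sigma=\sum_j\|v_j\|^2$. Fix $R>0$ with $\pi:=\mathbb P(\|U\|\ge R)>0$. Use (E) to find $F$ that vanishes at $0$ and equals a fixed vector of dual norm $R^2/2$ on $\{\|x\|\ge R\}$.

Run a random walk from $0$ whose steps are independent copies of $U$, and let $\tau$ be the first time its norm is at least $R$. Since $\max(\|x+U\|,\|x-U\|)\ge\|U\|$, each step ends the walk with conditional probability at least $\pi/2$. Hence $\mathbb E\tau\le2/\pi$.

Summing (3) over the steps before $\tau$, and using the boundedness of $F$, gives $R^2/2\le(\kappa\Sigma/2)\,\mathbb E\tau$. Thus $\pi\le2\kappa\Sigma/R^2$. Integrating $\min(1,2\kappa\Sigma/R^2)$ over $R$ proves (11).

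### F.2 A Function That Resists Smoothing

Property (E) is invariant under a linear change of variables, with the dual change applied to the values. We may therefore assume that the Euclidean ball is the ellipsoid of least volume containing the unit ball. Then $\|x\|^*\le\|x\|_2\le\|x\|$.

John's theorem [17] provides vectors $u_i$ with $\|u_i\|=\|u_i\|_2=1$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^\top=I$. Taking traces shows that, for any orthogonal projection $\Pi$, some $u_i$ has $\|\Pi u_i\|_2^2\ge\operatorname{rank}(\Pi)/d$. Choosing such vectors successively and orthonormalizing, as in the Dvoretzky–Rogers lemma, gives $v_1,\dots,v_d$ and an orthonormal basis $b_1,\dots,b_d$ with
$$\|v_j\|=\|v_j\|_2=1,\qquad\langle v_j,b_j\rangle\ge\sqrt{(d-j+1)/d}.$$

For signs $\epsilon_j$, define
$$f(x)=-\sum_l\epsilon_l\cos(\langle x,b_l\rangle)\,b_l,\qquad w(x)=\sum_j\epsilon_j\big(\langle v_j,x\rangle^2-1\big)v_j .$$
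The map $f$ is bounded, and $\|f(x)-f(y)\|^*\le\|x-y\|$.

Let $A$ be a maximal $\eta$-separated set, where $\eta=20\kappa$. Applying (E) to $\eta f/2$ on $A$ gives a bounded $F$ that equals $f$ on $A$. Its gradient is bounded and has Lipschitz constant at most $2\kappa/\eta=1/10$.

Let $L=\sup\|\nabla F\|^*$ and $a=\sup\|F-f\|^*$. Every point is within $\eta$ of $A$, so $a\le(L+1)\eta$. Taylor's theorem with a step of length $4\eta$ gives $4\eta L\le4\eta+2a+16\kappa\eta$. Together these imply $L\le3+8\kappa$, and hence
$$a\le12\kappa\eta=240\kappa^2.\tag{12}$$

Let $Z\sim\mathcal N(0,I)$. Integrating by parts twice in the direction $v_j$ gives
$$\mathbb E\langle F(Z),w(Z)\rangle=\sum_j\epsilon_j\,\mathbb E\big[\partial_{v_j}^2\langle F,v_j\rangle(Z)\big]\le d/10 .$$
The same identity for $f$ gives $\mathbb E\langle f(Z),w(Z)\rangle=e^{-1/2}\sum_{j,l}\epsilon_j\epsilon_l\langle v_j,b_l\rangle^3$. Its average over uniformly random signs is
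$$e^{-1/2}\sum_j\langle v_j,b_j\rangle^3\ge\tfrac25e^{-1/2}d\ge d/5 .$$
Subtracting and using (12), which holds for each choice of signs, we obtain
$$d/10\le240\,\kappa^2\;\mathbb E_{\epsilon,Z}\|w(Z)\| .$$

Applying (11) conditionally on $Z$, followed by Jensen's inequality, gives $\mathbb E\|w(Z)\|\le4\sqrt{\kappa d}$. Hence $\kappa^{5/2}\ge\sqrt d/9600$, and $\kappa\ge d^{1/5}/40$. For the Euclidean norm we have $\mathbb E\|w(Z)\|_2\le\sqrt{2d}$ directly, which gives $\kappa\ge d^{1/4}/60$. ∎

## References

[1] J. Gorham and L. Mackey. Measuring sample quality with Stein's method. *NIPS*, 2015. arXiv:1506.03039.

[2] J. Gorham, A. Duncan, S. Vollmer, and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.*, 2019. arXiv:1611.06972.

[3] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

[4] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 2009.

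[5] Q. Liu, L. Mackey, and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

[6] A. Chang. The Whitney extension theorem in high dimensions. *Rev. Mat. Iberoam.*, 2017. arXiv:1508.01779.

[7] D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Adv. Math.*, 2021. arXiv:1912.13317.

[8] V. Kryštof. Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions. *Comment. Math. Univ. Carolin.*, 2018.

[9] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

[10] R. Deville, G. Godefroy, and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

[11] M. Johanis. On Whitney-type extension theorems for $C^{1,+}$, $C^2$, $C^{2,+}$, and $C^3$-smooth mappings between Banach spaces. Preprint, 2025.

[12] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

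[13] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 2020.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[16] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[17] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
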